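# THE ORACLE COMPLEXITY OF CERTIFIED CLUSTERING FOR ARBITRARY PURE STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified clustering asks for the connected components of the fidelity-threshold graph of $n$ pure states, with probability at most $\delta$ of accepting a wrong partition. The Q-Cert algorithm achieves this with $O(n\log(n/\delta))$ oracle calls at fixed margins. However, that guarantee needs an informative measurement basis and a correct pilot forest, and it deteriorates quadratically as the margins shrink. We introduce Coherent Certification (Co-Cert), which removes both structural assumptions by processing the states jointly. Suppose only that the partition is unchanged when the threshold moves by an unknown amount $\Delta$. In any dimension, Co-Cert then uses
$$\widetilde O\big(\min\{n/\Delta^2,\ n^{5/4}/\Delta\}\big)$$
calls. The first term needs only copies of the states, while the second uses coherent preparation and inverse calls. We prove a lower bound that matches up to $n^{o(1)}$ for every margin below a constant. If also $\Delta\ge n^{-1/100}$, the bounded-error complexity is exactly $\Theta(n\log n/\Delta^2)$. Recovering the full graph requires $\Omega(\min\{n/\Delta^2,n^{3/2}/\Delta\})$ calls. At small margins, no method that estimates every kernel entry can therefore match Co-Cert.

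## 1 INTRODUCTION

Graph-based clustering groups samples according to their pairwise similarities. A quantum kernel supplies these similarities by encoding each sample as a state and comparing states through their fidelities (Havlíček et al., 2019). Fidelities must be inferred from experiments, so the number of state preparations is a basic cost of clustering.

Anonymous (2026) formulated the task of certifying the connected components of a fidelity-threshold graph. Their algorithm, Q-Cert, is safe on all pure-state inputs, and their main complexity theorem gives a near-linear cost. That theorem has two limitations. First, a pilot must propose forests of true edges spanning every component, and the available bases must separate every cross-component pair. Without these conditions, the guarantee is quadratic in $n$. Second, the dependence on the margins is inverse quadratic, although inverse preparation is available.

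General quantum algorithms partly address these limitations. Dimension-free shadow tomography estimates $m$ observables to accuracy $\epsilon$ from $O(\log m\log(m/\delta)/\epsilon^2)$ copies (Jeronimo et al., 2026; Grewal et al., 2026). Applied to swap observables on the product of the input states, it estimates the whole kernel. Alternatively, amplitude estimation (Brassard et al., 2002) can supply edge queries to the quantum connectivity algorithm of Dürr et al. (2006). Table 1 lists the resulting costs.

We propose **Coherent Certification (Co-Cert)**, which improves on both routes. Its main ingredient is a form of reusable evidence that exists for every input. This evidence is a single quantum state that encodes, in superposition, about $\sqrt n$ overlaps per sample. It is paid for once and lowers the cost of detecting any edge.

Table 1: Oracle calls at margin $\Delta$ and constant risk.

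| Method | Condition on the states | Access | Calls |
|---|---|---|---|
| Q-Cert | Clean forest and basis separation, both with margin $\Delta$ | Basis and pair tests | $\widetilde O(n/\Delta^2)$ |
| Q-Cert fallback | Every pair has gap $\Delta$ | Pair tests | $\widetilde O(n^2/\Delta^2)$ |
| Shadow tomography | Stable partition | Copies, measured jointly | $O(n\log^2 n/\Delta^2)$ |
| Quantum graph search | Every pair has gap $\Delta$ | Coherent | $\widetilde O(n^{3/2}/\Delta)$ |
| **Copy test** | Stable partition | Copies, measured jointly | $O(n\log n/\Delta^2)$ |
| **Coherent test** | Stable partition | Coherent | $O(n^{5/4}\log^4 n/\Delta)$ |
| **Lower bound** | Stable partition | Coherent | $n^{-o(1)}\min\{n/\Delta^2,n^{5/4}/\Delta\}$ |

The paper makes three contributions.

**Certification without structural assumptions.** Co-Cert is safe on all pure-state inputs. Its cost is bounded in terms of $n$, $\delta$ and the margin of the partition, which it need not know.

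**The oracle complexity across margins.** We determine the worst-case complexity up to $n^{o(1)}$, and up to a constant at moderate margins. The dependence on $1/\Delta$ changes from quadratic to linear near $\Delta=n^{-1/4}$.

**A worst-case task separation.** At small margins, certifying the partition is polynomially cheaper than recovering the graph, even when every pair obeys the same gap promise.

The closest earlier results are those in Table 1. Our proofs build on state conversion (Lee et al., 2011; Belovs, 2015), random sampling for spanning forests (Karger et al., 1995), and the adversary method (Høyer et al., 2007). Appendix C identifies the borrowed ideas.

## 2 Task and Oracle Access

### 2.1 Clustering Task and Margin

The input consists of $n\ge2$ unitaries $U_i$ on $\mathbb C^D$, where $D$ is arbitrary. Put $\psi_i=U_i|0\rangle$ and $F_{ij}=|\langle\psi_i|\psi_j\rangle|^2$. For real $\theta$, let $\mathcal C_\theta$ be the partition of $[n]$ into the connected components of the graph $\{ij:F_{ij}\ge\theta\}$. The target is $\mathcal C_\tau$ for a given $\tau\in(0,1)$. We write $\mathcal P\preceq\mathcal Q$ when $\mathcal P$ refines $\mathcal Q$.

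For $0<\Delta\le1/2$, an input is **$\Delta$-stable** if
$$\mathcal C_{\tau+\Delta}=\mathcal C_{\tau-\Delta}. \tag{1}$$
Redundant pairs inside a cluster may lie exactly at the threshold. Every input with no fidelity equal to $\tau$ is stable for some $\Delta>0$.

The hypotheses of Theorem 2 of Anonymous (2026) imply (1). Their forest edges have angle gaps $\Delta_e$, and their cross-component pairs satisfy $\sqrt{F_{ij}}\le\sqrt\tau-\Gamma$. Hence (1) holds with $\Delta=\Omega_\tau(\min\{\Gamma,\min_e\Delta_e\})$.

### 2.2 Oracle Access and Certification

An algorithm returns a partition or abstains with $\perp$. On every input, it must return a wrong partition with probability at most $\delta$. As for Q-Cert, the cost $B_Q$ counts preparation and inverse calls, and other operations are free.

We use two forms of access. With **copy access**, a call supplies one copy of a chosen $\psi_i$, and copies may be measured jointly. With **coherent access**, a call applies
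$$O=\sum_i|i\rangle\langle i|\otimes U_i$$
or its inverse, possibly controlled. Coherent access includes copy access and both of Q-Cert's measurement types.

Joint processing goes beyond Q-Cert's interface. Some enlargement is necessary: with an uninformative basis and scalar pair tests, clustering requires $\Omega(n^2)$ calls at constant margin (Anonymous, 2026, Proposition 2).

## 3 Co-Cert: Online Coherent Acquisition

Co-Cert runs tests of increasing resolution. An **$(\epsilon,\delta)$-test** is an algorithm that, on every input, satisfies both of the following with probability at least $1-\delta$:

- its output is $\mathcal C_\tau$ or $\perp$;
- its output is $\mathcal C_\tau$ if the input is $\epsilon$-stable.

In this section, $0<\epsilon,\delta\le1/2$.

### 3.1 The Copy Test

The first test jointly measures copies of all the states to propose a partition. It checks the proposal on fresh copies. It does not estimate individual fidelities, which saves a logarithm over shadow tomography.

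**Lemma 1 (Copy test).** *There is an $(\epsilon,\delta)$-test using $O(\epsilon^{-2}\log(n/\delta))$ copies of each state.*

### 3.2 The Coherent Test

The second test relies on an algorithm for listing a linear number of close pairs.

**Lemma 2 (Sparse pair search).** *Let $\mathcal E$ be a given set of pairs, at most $40n$ of which have $F_e\ge\theta$, and let $0<\eta\le1$. With $O(n^{5/4}\log^{3/2}n/\eta)$ coherent calls and success probability at least $0.9$, one can find a subset of $\mathcal E$ that contains every $e\in\mathcal E$ with $F_e\ge\theta+2\eta$ and no $e$ with $F_e<\theta$.*

A threshold graph may be dense. We therefore sample pairs between the current blocks, search the sample, and merge along the pairs found. Each round doubles the sampling rate and slightly raises the threshold. This keeps every search sparse.

**Lemma 3 (Approximate components).** *For every input and every $\theta$, one can find a partition $\mathcal P$ with $\mathcal C_{\theta+\epsilon}\preceq\mathcal P\preceq\mathcal C_\theta$, with probability at least $1-\delta$, using $O(n^{5/4}\epsilon^{-1}\log^4n\log(1/\delta))$ coherent calls.*

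Apply Lemma 3 at $\theta=\tau$ and at $\theta=\tau-\epsilon$, each with risk $\delta/2$. On success, the two outputs satisfy
$$\mathcal C_{\tau+\epsilon}\preceq\mathcal P^-\preceq\mathcal C_\tau\preceq\mathcal P^+\preceq\mathcal C_{\tau-\epsilon}. \tag{2}$$
Following Q-Cert's sandwich rule, the coherent test returns $\mathcal P^-$ if $\mathcal P^-=\mathcal P^+$, and returns $\perp$ otherwise. By (2), it is an $(\epsilon,\delta)$-test.

### 3.3 Online Acquisition

**Algorithm 1** Co-Cert

**Require:** threshold $\tau$, risk $\delta$, call budget $B$

For $h=1,2,\dots$:

1. Set $\epsilon_h=2^{-h}$ and $\delta_h=\delta/(2h^2)$.
2. Choose the $(\epsilon_h,\delta_h)$-test with the smaller cost bound.
3. If the remaining budget does not cover that bound, return $\perp$.
4. Run the test. If it outputs a partition, return that partition.

## 4 Certification and Oracle Complexity

We state safety first, followed by the cost bound and its optimality. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

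### 4.1 Safe Certification

**Theorem 1 (Universal safety).** *For every pure-state input and every budget, Co-Cert returns a partition other than $\mathcal C_\tau$ with probability at most $\delta$.*

### 4.2 Online Oracle Complexity

**Theorem 2 (Cost on arbitrary pure states).** *Let the input be $\Delta$-stable, and put $\bar\delta=\delta/\log_2(2/\Delta)$. With probability at least $1-\delta$, Co-Cert returns $\mathcal C_\tau$ within*
$$B_Q\le C\min\left\{\frac{n}{\Delta^2}\log\frac n{\bar\delta},\ \ \frac{n^{5/4}\log^4n}{\Delta}\log\frac1{\bar\delta}\right\} \tag{3}$$
*calls, provided the budget allows this many. The constant $C$ is absolute, and the algorithm is not given $\Delta$. Running only the copy tests achieves the first bound.*

At constant margin, (3) gives Q-Cert's rate $O(n\log(n/\delta))$ without a pilot or a separating basis.

Let $\mathsf Q(n,\Delta)$ be the least number of coherent calls that suffices, in every dimension, to output $\mathcal C_\tau$ with probability $2/3$ on all $\Delta$-stable inputs. Such an algorithm may know $\Delta$ and need not be safe on other inputs.

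**Theorem 3 (Optimality).** *Fix $\tau\in(0,1)$. There is $\Delta_0>0$ such that, for all sufficiently large $n$ and all $0<\Delta\le\Delta_0$,*
$$\mathsf Q(n,\Delta)=n^{\pm o(1)}\min\{n/\Delta^2,\ n^{5/4}/\Delta\},$$
*where the $o(1)$ is uniform in $\Delta$. If also $\Delta\ge n^{-1/100}$, then $\mathsf Q(n,\Delta)=\Theta_\tau(n\log n/\Delta^2)$.*

**Proposition 1 (Task separation at equal margin).** *Fix $\tau$ and let $\Delta\le\Delta_0$. Under the promise $|F_{ij}-\tau|>\Delta$ for all pairs, recovering the threshold graph with probability $2/3$ requires $\Omega_\tau(\min\{n/\Delta^2,n^{3/2}/\Delta\})$ coherent calls.*

Every input satisfying this promise is $\Delta$-stable. At $\Delta=n^{-1/2}$, graph recovery therefore needs $\Omega(n^2)$ calls, while Co-Cert uses $\widetilde O(n^{7/4})$ calls on every such input.

## 5 Conclusion

Joint processing makes near-linear certified clustering possible for arbitrary pure states with a stable partition. Coherent access further reduces the cost at small margins, where the optimal exponent of $n$ is $5/4$. It remains open to remove the $n^{o(1)}$ gap, to obtain efficient circuits, and to decide whether this exponent is attainable when each call must name a classical index.

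## REFERENCES

M. Alekhnovich, E. Ben-Sasson, A. Razborov, and A. Wigderson. Pseudorandom generators in propositional proof complexity. *SIAM J. Comput.*, 2004.

Anonymous. Task-sufficient quantum measurements for certified clustering. Submission to ICLR 2027, 2026.

J. van Apeldoorn, A. Cornelissen, A. Gilyén, and G. Nannicini. Quantum tomography using state-preparation unitaries. *SODA*, 2023.

S. Arunachalam, A. Belovs, A. Childs, R. Kothari, A. Rosmanis, and R. de Wolf. Quantum coupon collector. *TQC*, 2020.

A. Belovs. Learning-graph-based quantum algorithm for $k$-distinctness. *FOCS*, 2012.

A. Belovs. Variations on quantum adversary. arXiv:1504.06943, 2015.

A. Belovs and B. Reichardt. Span programs and quantum algorithms for $st$-connectivity and claw detection. *ESA*, 2012.

A. Belovs and A. Rosmanis. On the power of non-adaptive learning graphs. *Computational Complexity*, 2014.

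A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305, 2002.

A. Childs, S. Kimmel, and R. Kothari. The quantum query complexity of read-many formulas. *ESA*, 2012.

C. Dürr, M. Heiligman, P. Høyer, and M. Mhalla. Quantum query complexity of some graph problems. *SIAM J. Comput.*, 2006.

S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.

A. Harrow and A. Winter. How many copies are needed for state discrimination? *IEEE Trans. Inf. Theory*, 2012.

V. Havlíček et al. Supervised learning with quantum-enhanced feature spaces. *Nature*, 2019.

P. Høyer, T. Lee, and R. Špalek. Negative weights make adversaries stronger. *STOC*, 2007.

F. G. Jeronimo, Q. Huang, and L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, September 2026 version.

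D. Karger, P. Klein, and R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 1995.

T. Lee, R. Mittal, B. Reichardt, R. Špalek, and M. Szegedy. Quantum query complexity of state conversion. *FOCS*, 2011.

R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Commun. Math. Phys.*, 1970.

D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Certification and Online Complexity Proofs

### A.1 The online guarantee and conventions

**Proof of Theorems 1 and 2.** We assume Lemmas 1–3, which are proved below. Since $\sum_h\delta_h<\delta$, all executed tests meet their specifications with probability at least $1-\delta$. On this event, no wrong partition is returned.

On the same event, a $\Delta$-stable input is accepted by stage $h=\lceil\log_2(1/\Delta)\rceil$ if the budget allows. Both cost bounds at least double from one stage to the next, so their minimum does too. The total is at most twice the bound for the last stage, which gives (3). □

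**Reduction to finitely many inputs.** In Lemmas 1 and 2, the allowed inputs fall into finitely many classes on which the set of correct outputs is constant. Choose a finite operator-norm net inside each class. We construct algorithms for an arbitrary finite input set $X$, using a number $T$ of calls that does not depend on $X$. Replacing an input by its net point changes the final state by at most $T$ times the mesh. A fine enough net thus extends each algorithm to all allowed inputs, with arbitrarily small additional error.

**Matrices indexed by inputs.** Inputs are denoted by $x,y\in X$. Products of matrices indexed by $(x,y)$ are entrywise, and $1$ denotes the all-ones matrix. Define
$$\gamma_2(E)=\inf\{\max_x\|u_x\|\max_y\|v_y\|:\ E_{xy}=\langle u_x|v_y\rangle\}.$$
This norm is submultiplicative for entrywise products, and it does not increase on passing to a submatrix. A Gram matrix of unit vectors has norm one. The letter $C$ denotes absolute constants.

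### A.2 The copy test

We need the following fact. If unit vectors $\Psi_x$ and labels $f(x)$ satisfy
$$\gamma_2\big(\mathbf 1[f(x)\ne f(y)]\langle\Psi_x|\Psi_y\rangle\big)\le a, \tag{4}$$
then some measurement of $\Psi_x$ returns $f(x)$ with error at most $a$ for every $x$.

To prove it, fix a prior $q$ and put $\Gamma_{xy}=\sqrt{q_xq_y}\langle\Psi_x|\Psi_y\rangle$. Let $\Gamma_0$ retain only the entries with equal labels. By (4), the trace norm of $\Gamma-\Gamma_0$ is at most $a$. Under the pretty good measurement, input $x$ and outcome $y$ have joint probability $|(\Gamma^{1/2})_{xy}|^2$, where $\Gamma^{1/2}$ is the operator square root. Since $\Gamma_0^{1/2}$ is block diagonal, the average error is at most
$$\|\Gamma^{1/2}-\Gamma_0^{1/2}\|_2^2\le\|\Gamma-\Gamma_0\|_1\le a.$$
The first inequality is that of Powers & Størmer (1970). The minimax theorem now gives one measurement that works for every $x$.

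**Proof of Lemma 1.** Let $\Psi_x=\bigotimes_i(\psi_i^x)^{\otimes t}$ and $\kappa=e^{-t\epsilon^2/16}$. For a pair $e$ and a level $\theta$, consider $t$ swap tests on disjoint pairs of copies. Let $\Pi$ project onto the event that at least a fraction $(1+\theta)/2$ of them accept. Then
$$\langle\Psi_x|\Psi_y\rangle=\langle(I-\Pi)\Psi_x|\Psi_y\rangle+\langle\Psi_x|\Pi\Psi_y\rangle. \tag{5}$$
By Hoeffding's inequality, this matrix has $\gamma_2\le2\kappa$ on the rectangle of inputs with $F_e^x\ge\theta+\epsilon/2$ and $F_e^y\le\theta-\epsilon/2$.

Let $X_s\subseteq X$ be the set of $\epsilon$-stable inputs. Write $u\sim_xv$ if $u,v$ lie in one block of $\mathcal C_\tau(x)$. Fix $u\ne v$.

If $u\sim_xv$, choose a path from $u$ to $v$ whose fidelities are at least $\tau$, and at least $\tau+\epsilon$ when $x\in X_s$. Let $a_x(i,j)$ indicate that the path steps from $i$ to $j$. Set $a_x=0$ if $u\not\sim_xv$.

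If $u\not\sim_yv$, put $b_y(i,j)=\mathbf 1[i\sim_yu]-\mathbf 1[j\sim_yu]$. Otherwise set $b_y=0$. Telescoping along the path gives
$$N^{uv}_{xy}:=\mathbf 1[u\sim_xv,\ u\not\sim_yv]\langle\Psi_x|\Psi_y\rangle=\sum_{i,j}a_x(i,j)\,b_y(i,j)\langle\Psi_x|\Psi_y\rangle.$$
On $X_s\times X$, each summand is supported on a rectangle covered by (5) with $\theta=\tau+\epsilon/2$. On $X\times X_s$, the same holds with $\theta=\tau-\epsilon/2$. Thus $\gamma_2(N^{uv})\le2n^2\kappa$ on either set.

Order the unordered pairs $uv$. Distinct partitions have a first pair on which they disagree, so
$$\mathbf 1[\mathcal C_\tau(x)\ne\mathcal C_\tau(y)]\langle\Psi_x|\Psi_y\rangle=\sum_{uv}\mathbf 1[\sim_x,\sim_y\text{ agree before }uv]\,\big(N^{uv}+(N^{uv})^\dagger\big)_{xy}.$$
Each agreement indicator is a Gram matrix of unit vectors. Hence the left side has $\gamma_2\le2n^4\kappa$ on $X_s\times X$.

Apply (4) on $X_s$. This gives a measurement that proposes the correct partition on stable inputs, with error at most $2n^4\kappa$.

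For each possible proposal $\mathcal P$, apply (4) again to two classes: stable inputs with $\mathcal C_\tau=\mathcal P$, and all inputs with $\mathcal C_\tau\ne\mathcal P$. The two off-diagonal blocks give error at most $4n^4\kappa$. Run this measurement on fresh copies, and accept $\mathcal P$ only if it reports the first class.

The resulting test fails with probability at most $6n^4\kappa$ on every input. Taking $t=C\epsilon^{-2}\log(n/\delta)$ completes the proof. □

### A.3 From factorizations to oracle algorithms

Let $R_x=O_x\otimes|0\rangle\langle1|+O_x^\dagger\otimes|1\rangle\langle0|$. This Hermitian unitary costs two calls. We let it act as the identity on any auxiliary register, and define
$$\operatorname{cost}(E)=\inf\{\max_x\|u_x\|\max_y\|v_y\|:\ E_{xy}=\langle u_x|(R_x-R_y)|v_y\rangle\}.$$
The auxiliary space may be infinite-dimensional, since finitely many vectors involve only a finite-dimensional part of it. Direct sums show that cost is subadditive. Exchanging the two sides and taking tensor products give, respectively,
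$$\operatorname{cost}(E^\dagger)=\operatorname{cost}(E),\qquad \operatorname{cost}(E'E)\le\gamma_2(E')\operatorname{cost}(E).$$

The next lemma is known (Lee et al., 2011; Belovs, 2015). We include the short argument of Belovs & Yolcu (2023).

**Lemma 4 (State generation).** *If unit vectors $\sigma_x$ satisfy $\operatorname{cost}(1-\langle\sigma_x|\sigma_y\rangle)<w$, then $O(1+w)$ calls prepare $\sigma_x$, together with a fixed ancilla, to norm error $0.1$.*

*Proof.* Factor $E=1-\langle\sigma_x|\sigma_y\rangle$ with $\|u_x\|^2,\|v_x\|^2\le w$, and put $u_x'=R_xu_x$. Since $E$ is Hermitian,
$$E_{xy}=\langle u'_x|(I-R_xR_y)|v_y\rangle=\langle v_x|(I-R_xR_y)|u'_y\rangle.$$
The vectors $z_x=\frac12(u'_x+v_x)\oplus\frac12R_x(u'_x-v_x)$ therefore satisfy $\|z_x\|^2\le w$ and
$$E_{xy}=\langle z_x|z_y\rangle-\langle R_xz_x|R_yz_y\rangle.$$
Fix a unit vector $\sigma_0$. The families $\sigma_0\oplus R_xz_x$ and $\sigma_x\oplus z_x$ have the same Gram matrix. An input-independent unitary thus maps the first family to the second.

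Start from $T^{-1/2}(\sigma_0^{\oplus T}\oplus z_x)$. At step $k$, apply $R_x$ to the last summand, and then apply that unitary to the $k$th and last summands. After $T$ steps the vector is $T^{-1/2}(\sigma_x^{\oplus T}\oplus z_x)$. Omitting $z_x$ from the initial and target vectors causes error at most $2\sqrt{w/T}$. □

Let $V_x$ be the $D\times n$ matrix with columns $\psi_i^x$, and let $G^x=V_x^\dagger V_x$. For $e=(i,j)$ with $i<j$, put $s_e=G^x_{ij}-G^y_{ij}$. The matrix $\langle\psi_i^x|\psi_j^x-\psi_j^y\rangle$ has cost at most one. The identities
$$s_e=\langle\psi_i^x|\psi_j^x-\psi_j^y\rangle+\langle\psi_i^x-\psi_i^y|\psi_j^y\rangle,\qquad F_e^x-F_e^y=\overline{G_{ij}^x}\,s_e+\overline{s_e}\,G^y_{ij}$$
then give
$$\operatorname{cost}(F_e^x-F_e^y)\le4. \tag{6}$$

Write $\langle Y,Y'\rangle=\operatorname{Tr}(Y^\dagger Y')$. For jointly random unit vectors $a_x$ and $D\times n$ matrices $Y_x$, we have
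$$\operatorname{cost}\Big(\mathbb E\big[\langle a_x|a_y\rangle\langle Y_x,V_x-V_y\rangle\big]\Big)\le\sqrt n\,\max_x\big(\mathbb E\|Y_x\|_2^2\big)^{1/2}. \tag{7}$$
Indeed, take $u_x=\sum_j|j\rangle\otimes Y_x|j\rangle\otimes|0\rangle\otimes a_x$ and $v_y=\sum_j|j\rangle\otimes|0\rangle\otimes|1\rangle\otimes a_y$, regarded as square-integrable functions of the randomness.

### A.4 An identity that detects a changed overlap

For a Hermitian $n\times n$ matrix $H$, define the input-indexed matrices
$$A_H=\langle V_xH,V_x-V_y\rangle,\qquad Z_H=\tfrac12(A_H+A_H^\dagger),\qquad S_H=A_H-A_H^\dagger.$$
Their entries are
$$Z_H=\operatorname{Tr}\big[H\big(\tfrac12(G^x+G^y)-V_x^\dagger V_y\big)\big],\qquad S_H=\operatorname{Tr}[H(G^x-G^y)].$$
For $W\succeq0$ and Hermitian $\Omega$, define entrywise
$$k_{W,\Omega}=\exp(-Z_W+\mathrm iS_\Omega).$$
This is a Gram matrix of unit vectors. The factor $e^{-Z_W}$ is the Gram matrix of the bosonic coherent states with amplitudes $V_xW^{1/2}$, and $e^{\mathrm iS_\Omega}$ contributes only phases. We also have $\operatorname{Re}Z_W=\frac12\|(V_x-V_y)W^{1/2}\|_2^2\ge0$ and $k_{W,\Omega}k_{W',\Omega'}=k_{W+W',\Omega+\Omega'}$.

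For $e=(i,j)$ and $z\in\mathbb C$, let
$$H_e(z)=z|j\rangle\langle i|+\bar z|i\rangle\langle j|,\qquad P_e(z)=|z|\big(|i\rangle\langle i|+|j\rangle\langle j|\big)+H_e(z)\succeq0.$$
Since $G^x$ and $G^y$ have the same diagonal,
$$S_{H_e(z)}=2\operatorname{Re}(zs_e),\qquad A_{P_e(z)}=Z_{P_e(z)}+\operatorname{Re}(zs_e). \tag{8}$$

Fix $\eta$ as in Lemma 2. A **mark** is a triple $m=(z,\lambda,\nu)$ of independent random variables:

- $z\in\mathbb C$ has uniform phase and an independent modulus, uniform on $[0,3/\eta]$;
- $\lambda$ is exponential with mean $4$;
- $\nu\in\mathbb C$ has density proportional to $(1+|\nu|)^{-6}$.

In particular, $\mathbb E|\lambda z|^2+\mathbb E|\nu z|^2\le C/\eta^2$.

**Lemma 5 (Overlap identity).** *There are a real even function $\chi$ on $\mathbb C$ and a function $c$ of the mark, with $|c|\le C/\eta$, such that $\chi(s)=1$ for $|s|\ge\eta/2$, $\gamma_2(1-\chi(s_e))\le C$, and*
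$$\chi(s_e)=\mathbb E_m\big[c(m)\,A_{P_e(z/|z|)}\,k_{P_e(\lambda z),H_e(\nu z)}\big]. \tag{9}$$

*Proof.* Fix a smooth $b\ge0$ supported in $\{u\in\mathbb C:|u-1|\le1/2\}$, normalized by $\int b(u)|u|^{-2}d^2u=1$. Set
$$\chi(s)=\int_{|z|\le3/\eta}b(zs)\frac{d^2z}{|z|^2}=\int_{|u|\le3|s|/\eta}b(u)\frac{d^2u}{|u|^2}.$$
This radial function equals one when $|s|\ge\eta/2$. The function $1-\chi$ is a dilate of a fixed smooth function of compact support. Its Fourier transform therefore has $L^1$ norm at most $C$, and Fourier inversion gives the bound on $\gamma_2$.

If $b(zs_e)\ne0$, then (8) gives $\operatorname{Re}A_{P_e(z)}\ge1/2$. Using $1=A\int_0^\infty e^{-\lambda A}d\lambda$, we obtain
$$b(zs_e)=A_{P_e(z)}\int_0^\infty e^{-Z_{P_e(\lambda z)}}\,b(zs_e)e^{-\lambda\operatorname{Re}(zs_e)}\,d\lambda. \tag{10}$$
This identity also holds when $b(zs_e)=0$.

The derivatives in $u$ of $b(u)e^{-\lambda\operatorname{Re}u}$, up to order six, are bounded by $C(1+\lambda)^6e^{-\lambda/2}$. Fourier inversion and integration by parts give
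$$b(u)e^{-\lambda\operatorname{Re}u}=\int f(\lambda,\nu)e^{2\mathrm i\operatorname{Re}(\nu u)}d^2\nu,\qquad |f(\lambda,\nu)|\le Ce^{-\lambda/4}(1+|\nu|)^{-6}.$$
Substitute this into (10), use (8), and integrate over $z$:
$$\chi(s_e)=\int_{|z|\le3/\eta}\frac{d^2z}{|z|}\iint f(\lambda,\nu)\,A_{P_e(z/|z|)}\,k_{P_e(\lambda z),H_e(\nu z)}\,d^2\nu\,d\lambda.$$
The outer measure is $6\pi/\eta$ times the law of $z$. Dividing $f$ by the joint density of $(\lambda,\nu)$ proves (9). □

### A.5 A reusable state

We now average $k_{W,\Omega}$ over a distribution that can absorb the extra mark in (9). Put
$$p=n^{-1/2},\qquad t=C_1n^{1/4}\log^{3/2}n/\eta,$$
where $C_1$ is a large constant. In particular, $t\ge100/\eta$.

Independently place a Poisson($p$) number $N_e$ of independent marks on each pair $e$. For each vertex, let $t_i$ be $t$ plus an independent exponential variable of mean $t$. Define
$$W=\operatorname{diag}(t_i)+\sum_e\sum_{m\text{ on }e}H_e(\lambda z),\qquad \Omega=\sum_e\sum_{m\text{ on }e}H_e(\nu z).$$

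We first check that $\Pr(W\succeq0)\ge1/2$. Poisson and exponential tail bounds show that, with probability at least $3/4$, each vertex meets at most $C\sqrt n$ marks and every mark has $\lambda\le C\log n$. Condition on such an outcome, revealing each $z$ only up to sign. The off-diagonal part of $W$ is then a sum $\sum_l\pm B_l$ with independent uniform signs, and
$$v:=\Big\|\sum_lB_l^2\Big\|\le C\sqrt n\log^2n/\eta^2.$$
For Hermitian $n\times n$ matrices $B_l$, such a sum has an eigenvalue below $-t$ with probability at most $ne^{-t^2/(2v)}$ (Tropp, 2012). For large $C_1$ this is at most $1/4$, which proves the claim.

Write $\mathbb E_+$ for expectation conditioned on $W\succeq0$. Thus $\mathbb E_+\le2\mathbb E$ on nonnegative variables. The matrix
$$K=\mathbb E_+\,k_{W,\Omega}$$
is the Gram matrix of some unit vectors $\pi_x$.

**Lemma 6 (Preparation and reuse).** *We have $\operatorname{cost}(1-K)\le Cnt$. For every pair $e$, there are random matrices $Y_{x,e}$ such that*
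$$K\chi(s_e)=\mathbb E_+\big[k_{W,\Omega}\langle Y_{x,e},V_x-V_y\rangle\big],\qquad \mathbb E_+\|Y_{x,e}\|_2^2\le\frac C{p\eta^2}. \tag{11}$$

*Proof.* Differentiating $k_{uW,u\Omega}$ in $u$ gives $1-K=E_0+E_0^\dagger$, where
$$E_0=\mathbb E_+\int_0^1k_{uW,u\Omega}\big(\tfrac12A_W-\mathrm iA_\Omega\big)\,du.$$
By the sign symmetry of the marks, $\mathbb EW^2$ and $\mathbb E\Omega^2$ are diagonal. Their entries are at most $5t^2+Cpn/\eta^2\le Ct^2$. The columns of $V_x$ are unit vectors, so
$$\mathbb E_+\|V_xW\|_2^2+\mathbb E_+\|V_x\Omega\|_2^2\le Cnt^2.$$
The first assertion follows from (7).

For the second assertion, multiply (9) by $K$. With $m$ an additional independent mark,
$$\Pr(W\succeq0)\,K\chi(s_e)=\mathbb E\,\mathbb E_m\big[\mathbf 1[W\succeq0]\,c(m)A_{P_e(z/|z|)}\,k_{W+P_e(\lambda z),\,\Omega+H_e(\nu z)}\big].$$
The shifted matrices arise by increasing $t_i$ and $t_j$ by $\lambda|z|$ and adding $m$ to $e=(i,j)$. We change variables for these two operations.

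The shifted pair $(t_i,t_j)$ has density $e^{2\lambda|z|/t}\mathbf 1[t_i,t_j\ge t+\lambda|z|]$ relative to the original pair. For the collection $\mathcal M$ of marks on $e$, the Poisson identity $p\Pr(N_e=l-1)=l\Pr(N_e=l)$ gives Mecke's formula
$$\mathbb E\,\mathbb E_m\,\phi(\mathcal M\cup\{m\},m)=p^{-1}\,\mathbb E\sum_{m\in\mathcal M}\phi(\mathcal M,m).$$
Consequently, the identity in (11) holds with
$$Y_{x,e}=\frac1p\sum_{m\text{ on }e}\overline{c(m)}\,e^{2\lambda|z|/t}\,\mathbf 1\big[t_i,t_j\ge t+\lambda|z|,\ W\succeq P_e(\lambda z)\big]\,V_xP_e(z/|z|).$$
The indicator forces $W\succeq0$, because $P_e(\lambda z)\succeq0$. This is why the result can be written with $\mathbb E_+$.

Finally, $\|V_xP_e(z/|z|)\|_2\le2\sqrt2$ and $4|z|/t\le0.12<1/4$. By Cauchy–Schwarz,
$$\mathbb E_+\|Y_{x,e}\|_2^2\le\frac C{p^2\eta^2}\,\mathbb EN_e^2\;\mathbb Ee^{0.12\lambda}\le\frac C{p\eta^2}.\qquad\square$$

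### A.6 Sparse pair search

**Proof of Lemma 2.** Let $g$ increase from $0$ to $1$ on $[\theta+\eta,\theta+2\eta]$, with derivative the symmetric triangle of height $2/\eta$, and let $g$ be constant on either side. Put $g_e^x=g(F_e^x)$ and
$$\mu_x=\bigotimes_{e\in\mathcal E}\big(\cos(\pi g_e^x/2)|0\rangle+\sin(\pi g_e^x/2)|1\rangle\big).$$
Measuring $\mu_x$ always produces the indicator of a correct output set. By Lemma 4 applied to $\pi_x\otimes\mu_x$, it suffices to bound $\operatorname{cost}(1-KM)$, where $M_{xy}=\langle\mu_x|\mu_y\rangle$. We write $1-KM=(1-K)+K(1-M)$. Lemma 6 bounds the first term.

Put $d_e=g_e^x-g_e^y$. Let the $\xi_e\in\{\pm\pi/2\}$ be independent and uniform, and let $\phi=\sum_e\xi_ed_e$. Then $M=\mathbb E_\xi e^{\mathrm i\phi}$. With $u$ uniform on $[0,1]$,
$$K(1-M)=-\mathrm i\,\mathbb E_{\xi,u}\Big[e^{\mathrm iu\phi}\sum_{e\in\mathcal E}\xi_eKd_e\Big]. \tag{12}$$
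For fixed $\xi$ and $u$, the matrix $e^{\mathrm iu\phi}$ is a Gram matrix of phases. Decompose
$$d_e=g_e^x\chi(s_e)-g_e^y\chi(s_e)+L_e,\qquad L_e=(1-\chi(s_e))d_e.$$

*The first two terms.* By (11), the first term contributes to (12) a matrix of the form (7), with $Y_x=\mathrm i\sum_e\xi_eg_e^xY_{x,e}$. The independent signs cancel all cross terms in $\mathbb E\|Y_x\|_2^2$. At most $40n$ of the $g_e^x$ are nonzero, so $\mathbb E\|Y_x\|_2^2\le Cn/(p\eta^2)$. This contribution has cost at most $Cn/(\eta\sqrt p)$. The contribution of the second term is its adjoint.

*The remainder.* The triangle $g'$ is a translate of a positive-definite function of height $2/\eta$. It is therefore the Fourier transform of a complex measure of total variation $2/\eta$. Hence the integral in
$$d_e=(F_e^x-F_e^y)\int_0^1g'\big(vF_e^x+(1-v)F_e^y\big)\,dv$$
has $\gamma_2\le2/\eta$. Together with (6) and Lemma 5, this gives $\operatorname{cost}(L_e)\le C/\eta$.

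Suppose $(L_e)_{xy}\ne0$. Then $|F_e^x-F_e^y|\le2|s_e|<\eta$, and one of the two fidelities exceeds $\theta+\eta$. Both therefore exceed $\theta$. Choose a factorization of $L_e$ with squared norms at most $C/\eta$. We may replace its vectors by zero at every input with $F_e<\theta$. Each input then has nonzero vectors for at most $40n$ pairs. Taking the direct sum over $e$ shows that $\operatorname{cost}(\sum_e\xi_eL_e)\le Cn/\eta$ for every $\xi$. Multiplying by the Gram matrices in (12) and averaging preserves this bound.

Altogether,
$$\operatorname{cost}(1-KM)\le C\Big(nt+\frac n{\eta\sqrt p}+\frac n\eta\Big)=O\Big(\frac{n^{5/4}\log^{3/2}n}\eta\Big).\qquad\square$$

### A.7 From sparse search to components

**Proof of Lemma 3.** Let $L=\lceil\log_2n\rceil$, $q_k=2^{k-L}$ and $\theta_k=\theta+k\epsilon/L$. Start with the partition $\mathcal P_0$ into singletons.

In round $k=1,\dots,L$, independently sample each pair crossing $\mathcal P_{k-1}$ with probability $q_k$. Apply Lemma 2 to the sample, at level $\theta_{k-1}$ with $\eta=\epsilon/(2L)$. Repeat the search $O(\log(2L))$ times and take a majority for each pair, which reduces its error to $1/(10L)$. Merge along the returned pairs to obtain $\mathcal P_k$.

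We maintain two properties: $\mathcal P_k\preceq\mathcal C_\theta$, and at most $10n/q_k$ pairs with $F_e\ge\theta_k$ cross $\mathcal P_k$. They hold for $k=0$ because $q_0\le1/n$.

Assume they hold for $k-1$. The sample contains at most $20n$ pairs with $F_e\ge\theta_{k-1}$ in expectation. By Chernoff's inequality, the promise of Lemma 2 fails with probability at most $e^{-20n/3}$. A successful search preserves the first property.

Let $\mathcal F$ consist of the pairs that cross $\mathcal P_{k-1}$ and have $F_e\ge\theta_k$. Except with probability $2^ne^{-5n}$, every vertex bipartition crossed by more than $5n/q_k$ members of $\mathcal F$ is crossed by a sampled member. Suppose more than $10n/q_k$ members of $\mathcal F$ cross $\mathcal P_k$. Some two-colouring of the blocks of $\mathcal P_k$ separates at least half of them, and so separates a sampled member. This is impossible, since a successful search merges the endpoints of every sampled member of $\mathcal F$. The second property follows.

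In the last round $q_L=1$, so no pair with $F_e\ge\theta+\epsilon$ crosses $\mathcal P_L$. Thus $\mathcal P_L$ is a correct output with probability at least $0.9-2Le^{-4n}>0.8$. The cost is
$$O\big(L^2\log(2L)\,n^{5/4}\log^{3/2}n/\epsilon\big)=O(n^{5/4}\log^4n/\epsilon).$$

Repeat the procedure $O(\log(1/\delta))$ times. Join two vertices if most runs place them together, and output the connected components. If most runs are correct, this partition also lies between $\mathcal C_{\theta+\epsilon}$ and $\mathcal C_\theta$. □

## B State Families and Complexity Lower Bounds

The upper bounds in Theorem 3 follow from running one $(\Delta,1/3)$-test. This appendix proves the lower bounds.

### B.1 The reference-state family

Fix integers $1\le w\le\ell\le d$. A *pattern* is a set $S\subseteq[d]$ of size $\ell$ together with signs $\sigma\in\{\pm1\}^S$. Fix a nonempty list of at most $n/2$ patterns. A string $x\in\{\pm1\}^d$ is *matching* if it agrees with some pattern. It is *far* if it disagrees with every pattern in at least $w$ positions.

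Let $r=\sqrt\tau$ and $\rho=w/\sqrt{\ell d}$. Choose a small constant $\beta=\beta(\tau)>0$, and put $c_\tau=r\beta^2/2$. Assume $\Delta\le c_\tau\rho$, so that $\gamma:=2\Delta/(r\beta\rho)\le\beta$.

Take orthonormal vectors $|0\rangle$, $|\star\rangle$, $|a\rangle$ for $a\in[d]$, and one private vector $|p_i\rangle$ per sample. The input contains $\lfloor n/2\rfloor$ reference states
$$\sqrt{1-\beta^2}\,|\star\rangle+\frac\beta{\sqrt\ell}\sum_{a\in S}\sigma_a|a\rangle,$$
one for each pattern, with repetitions if needed. Each of the other $m=\lceil n/2\rceil$ states encodes its own string $x^{(i)}$:
$$\psi_i=\alpha|\star\rangle+\frac\gamma{\sqrt d}\sum_ax^{(i)}_a|a\rangle+\sqrt{1-\alpha^2-\gamma^2}\,|p_i\rangle,\qquad \alpha\sqrt{1-\beta^2}=r-\frac{\beta\gamma(\ell-w)}{\sqrt{\ell d}}.$$
Every state $\psi$ is prepared by the reflection $I-(|0\rangle-\psi)(|0\rangle-\psi)^\dagger$.

As $\beta\to0$, we have $\alpha\to r$ uniformly in the other parameters. Fidelities between references tend to $1$, and fidelities between encoding states tend to $\tau^2<\tau$. Since $\Delta\le\beta^2$, a small enough $\beta$ makes the states well defined, the former fidelities greater than $\tau+\Delta$, and the latter less than $\tau-\Delta$.

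If a string and a pattern disagree in $h$ positions, their states have overlap $r+\beta\gamma(w-2h)/\sqrt{\ell d}$, which is positive for small $\beta$. The fidelity exceeds $\tau+\Delta$ when $h=0$ and is below $\tau-\Delta$ when $h\ge w$.

Thus, if every string is matching or far, the input is $\Delta$-stable. Its partition reveals exactly which strings are matching.

**Lemma 7 (Adversary reduction).** *Let $\Gamma\ne0$ be a real symmetric matrix indexed by a list of allowed strings, with repetitions permitted. Suppose that, whenever $\Gamma_{xy}\ne0$, replacing one encoded string $x$ by $y$ changes the required output. Put $X_a=\operatorname{diag}(x_a)$. If $\|\Gamma\|\ge A\max_a\|[\Gamma,X_a]\|$, then success probability $2/3$ requires $\Omega_\tau(nA\rho/\Delta)$ calls.*

*Proof.* Reduce the error to $1/9$ by a constant number of repetitions. Let $\widehat\Gamma$ be the sum of $m$ copies of $\Gamma$, one acting on each encoded string. Then $\|\widehat\Gamma\|=m\|\Gamma\|$.

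Run the algorithm with an additional input register in an extremal eigenvector of $\widehat\Gamma$. Initially, the expectation of $\widehat\Gamma$ has modulus $m\|\Gamma\|$. The final state is within $1/3$ of its projection onto correct outputs, and that projection has expectation zero. The expectation must therefore change by at least $m\|\Gamma\|/3$.

On the enlarged space, the oracle is $I-JJ^\dagger$, where $J$ appends $|0\rangle-\psi_i$ conditioned on the input and on $i$. We have $\|J\|=\sqrt2$. For each $i$, the input-dependent part of $J$ is $-\gamma d^{-1/2}\sum_aX_a^{(i)}\otimes|a\rangle$. Hence
$$\|\widehat\Gamma J-J\widehat\Gamma\|\le\gamma\max_a\|[\Gamma,X_a]\|\le\gamma\|\Gamma\|/A.$$
One call, controlled or not, thus changes the expectation by at most $2\sqrt2\gamma\|\Gamma\|/A$. The oracle is its own inverse, so at least $mA/(6\sqrt2\gamma)$ calls are needed. □

### B.2 Constructing the adversary matrix

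Choose ordered $\ell$-sets $S_1,\dots,S_M\subseteq[d]$ and a nonempty set $\mathcal A\subseteq\{\pm1\}^\ell$. Use all patterns $(S_j,\sigma)$ with $\sigma\in\mathcal A$.

**Lemma 8.** *Let $k,T\ge1$ be integers and let $B\ge1$. Assume the following.*

1. *Every polynomial $q$ of degree at most $k$ satisfies $\mathbb E_{\mathcal A}\,q^2\le B\,\mathbb E_{\{\pm1\}^\ell}\,q^2$.*
2. *A uniform string is far with probability at least $1-1/(4B)$.*
3. *For $Q\subseteq[d]$ with $|Q|\le T$, there are numbers $y_j(Q)\in[0,1]$ such that $y_j(\varnothing)=0$, and $y_j(Q)=1$ whenever $|Q\cap S_j|\ge k$. If two such sets $Q,Q'$ differ in one element, then $\sum_j(y_j(Q)-y_j(Q'))^2\le M/T^2$.*

*Then Lemma 7 applies to partition recovery with $A=T/(4\sqrt B)$.*

*Proof.* All function spaces carry uniform probability measures. Put $\alpha_j(Q)=(1-|Q|/T)(1-y_j(Q))$ for $|Q|\le T$, and $\alpha_j(Q)=0$ otherwise. Let $D_j$ multiply the Fourier character $x_Q=\prod_{a\in Q}x_a$ by $\alpha_j(Q)$. For a function $q$ on $\{\pm1\}^d$, define
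$$\Gamma_0q=M^{-1/2}\bigoplus_j\,(D_jq)\big|_{\{x:\ x|_{S_j}\in\mathcal A\}}.$$
Each $D_jq$ has degree less than $k$ in the variables of $S_j$. Condition 1 therefore gives $\|\Gamma_0\|\le\sqrt B$. Also $\|\Gamma_01\|=1$.

For any coordinate $a$,
$$(X_aD_j-D_jX_a)q=\sum_Q\hat q(Q)\big(\alpha_j(Q)-\alpha_j(Q\triangle\{a\})\big)x_{Q\triangle\{a\}}.$$
This function has degree at most $k$ in the variables of $S_j$. By condition 3, the root mean square over $j$ of the difference in parentheses is at most $2/T$. Condition 1 and Parseval's identity give $\|X_a\Gamma_0-\Gamma_0X_a\|\le2\sqrt B/T$.

Let $\Gamma_1$ be the restriction of $\Gamma_0$ to functions supported on far strings. The commutator bound persists. By condition 2,
$$\|\Gamma_1\|\ge\|\Gamma_0\mathbf 1_{\rm far}\|\ge1-\sqrt B\cdot\frac1{2\sqrt B}=\frac12.$$
In the bases of normalized point masses, the rows of $\Gamma_1$ are matching strings and its columns are far strings. Take $\Gamma=\begin{pmatrix}0&\Gamma_1\\\Gamma_1^{\mathsf T}&0\end{pmatrix}$. □

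In both applications, $d=\ell g$ and $[d]$ is divided into $\ell$ groups of size $g$. Each $S_j$ contains one independent uniform element from each group. We take $\Delta_0=c_\tau/40$ and assume that $n$ is sufficiently large.

### B.3 Moderate margins

Suppose $n^{-1/100}\le\Delta\le\Delta_0$. Set
$$\ell=\lfloor\tfrac12\log_2n\rfloor,\quad k=w=\lfloor\ell/20\rfloor,\quad g=\lfloor(\Delta_0/\Delta)^2\rfloor,\quad M=d^3,\quad T=\lfloor c_0d\rfloor,$$
where $c_0=2^{-40}/(40e)$. Then $M\le n^{0.07}$ and $\rho\ge1/(40\sqrt g)\ge\Delta/c_\tau$.

Let $h_2$ denote binary entropy. Since $h_2(1/10)<1/2$, the Gilbert–Varshamov bound gives a binary linear code of length $\ell$, dimension at least $\ell/2$, and distance greater than $\ell/10$. Let $\mathcal A$ be its dual, written with signs. Then $|\mathcal A|\le2^{\ell/2}$, so there are at most $n/2$ patterns. A uniform element of $\mathcal A$ has $2k$-wise independent uniform coordinates, so condition 1 holds with $B=1$.

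A uniform string fails to be far with probability at most
$$M2^{\ell/2}2^{(h_2(1/20)-1)\ell}\le M2^{-\ell/5}=o(1).$$
This gives condition 2.

For fixed $Q$ with $|Q|\le T$, the count $|Q\cap S_j|$ is a sum of independent indicators with mean at most $c_0\ell$. It reaches $k$ with probability at most $(ec_0\ell/k)^k\le2^{-\ell}$. The probability that this happens for at least $d$ indices $j$ is at most $(M2^{-\ell})^d<2^{-d}$. By a union bound, we can fix the $S_j$ so that each such $Q$ has fewer than $d$ of these indices. Since $d\le M/T^2$, the choice $y_j(Q)=\mathbf 1[|Q\cap S_j|\ge k]$ satisfies condition 3.

Lemmas 7 and 8 now give
$$\mathsf Q(n,\Delta)=\Omega_\tau(nT\rho/\Delta)=\Omega_\tau(n\ell g)=\Omega_\tau(n\log n/\Delta^2).$$

### B.4 Small margins

Suppose $\Delta<n^{-1/100}$. Set
$$\ell=\lceil2\log_2n\rceil,\quad k_0=\lceil\sqrt{\log n}\rceil,\quad k=k_0+2,\quad b=\lceil2e\ell(3n)^{1/k_0}\rceil=n^{o(1)}.$$
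Take $w=1$, let $\mathcal A$ contain only the all-ones string, and put
$$T=\Big\lfloor\min\Big\{\sqrt{n/2},\ \frac{c_\tau^2}{\ell^2b\Delta^2}\Big\}\Big\rfloor\ge1,\qquad M=T^2,\qquad g=bT.$$
There are at most $n/2$ patterns, and $\rho=1/(\ell\sqrt{bT})\ge\Delta/c_\tau$. Cauchy–Schwarz on Fourier coefficients gives condition 1 with $B=(\ell+1)^k=n^{o(1)}$. Condition 2 follows from $M2^{-\ell}\le1/(2n)$. It remains to verify condition 3.

**Expansion.** For $J\subseteq[M]$, write $N(J)=\bigcup_{j\in J}S_j$. We can choose the sets so that
$$|N(J)|\ge(\ell-k_0)|J|\qquad\text{whenever }|J|\le2T. \tag{13}$$
To see this, fix $J$ of size $s$ and expose its $\ell s$ draws in order. Each repeats an earlier draw with conditional probability at most $s/g$. The probability that (13) fails for some $J$ of size $s\le 2T$ is therefore at most
$$M^s\binom{\ell s}{k_0s}(s/g)^{k_0s}\le\big(M(2e\ell/b)^{k_0}\big)^s\le3^{-s}.$$
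These probabilities sum to less than one.

**A monotone closure.** For $|Q|\le T$ and $\theta\in[k-1,k]$, maximize
$$\Phi_\theta(J,Q)=(\ell-\theta)|J|-|N(J)\setminus Q|$$
over $|J|\le2T$. Denote the maximum by $\Phi^*_\theta(Q)$. By (13), $\Phi_\theta(J,Q)\le|Q|-|J|$. The empty set has value zero, so every maximizer has size at most $|Q|\le T$.

Let $Q\subseteq Q'$, both of size at most $T$, and let $J,J'$ be maximizers for $Q,Q'$, respectively. Then
$$\begin{aligned}\Phi_\theta(J\cup J',Q')-\Phi_\theta(J',Q')&=(\ell-\theta)|J\setminus J'|-|N(J)\setminus(N(J')\cup Q')|\\&\ge(\ell-\theta)|J\setminus J'|-|N(J)\setminus(N(J\cap J')\cup Q)|\\&=\Phi_\theta(J,Q)-\Phi_\theta(J\cap J',Q)\ \ge\ 0.\end{aligned}$$
Since $|J\cup J'|\le2T$, the union is a maximizer for $Q'$. Taking $Q=Q'$ shows that there is a largest maximizer $J_\theta(Q)$. The general case shows that $J_\theta(Q)\subseteq J_\theta(Q')$.

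If $|Q\cap S_j|\ge k$, adding $j$ cannot decrease the objective, so $j\in J_\theta(Q)$. Also $J_\theta(\varnothing)=\varnothing$.

**Averaging the closure.** Define
$$y_j(Q)=\int_{k-1}^k\mathbf 1[j\in J_\theta(Q)]\,d\theta.$$
These numbers take the values prescribed in condition 3 and are nondecreasing in $Q$. The function $\theta\mapsto\Phi^*_\theta(Q)$ is piecewise linear, with derivative $-|J_\theta(Q)|$ almost everywhere. Hence
$$\sum_jy_j(Q)=\Phi^*_{k-1}(Q)-\Phi^*_k(Q).$$
Adding one element to $Q$ increases each maximum by an amount in $[0,1]$. The increments of the $y_j$ are therefore nonnegative and sum to at most one. Their squares sum to at most $1=M/T^2$, which proves condition 3.

Lemmas 7 and 8 give
$$\mathsf Q(n,\Delta)=\Omega_\tau\Big(\frac{n\sqrt T}{\ell\sqrt{bB}\,\Delta}\Big)\ge n^{-o(1)}\min\{n^{5/4}/\Delta,\ n/\Delta^2\}.$$
Together with Appendix B.3, this proves Theorem 3. □

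### B.5 Full graph recovery

**Proof of Proposition 1.** Take $\ell=w=1$ and $d=\lfloor\min\{n/2,(c_\tau/\Delta)^2\}\rfloor$, with one pattern $x_a=1$ for each coordinate. Then $\rho=d^{-1/2}\ge\Delta/c_\tau$. For every choice of strings, all fidelities are more than $\Delta$ away from $\tau$, and the graph reveals every encoded bit.

Let $\Gamma$ be the adjacency matrix of the cube $\{\pm1\}^d$. It has $\|\Gamma\|=d$ and $\|[\Gamma,X_a]\|=2$. Lemma 7 gives the lower bound $\Omega_\tau(n\sqrt d/\Delta)$, as required. □

## C Related Work

**Certified clustering.** The task, its safety requirement and the sandwich rule are taken from Anonymous (2026). That paper separates partition recovery from graph recovery on a family whose redundant edges have much smaller gaps than its spanning edges. Proposition 1 and Theorem 2 instead compare worst-case costs under one common gap promise.

**Measurements on copies.** The shadow-tomography bounds of Jeronimo et al. (2026) and Grewal et al. (2026) cover general observables and mixed states. Lemma 1 improves their consequence for clustering by using purity and the discreteness of the output. Combining the pretty good measurement with minimax follows Harrow & Winter (2012). Criterion (4) is a form of the $\gamma_2$ criterion for state discrimination in Arunachalam et al. (2020). The path and cut witnesses are those of the $st$-connectivity span program (Belovs & Reichardt, 2012).

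**Coherent search.** Preparing a random sample in order to cheapen a later search is familiar from learning graphs, particularly for $k$-distinctness (Belovs, 2012). A related fourth-root balance appears for read-many formulas (Childs et al., 2012). Here both states in every overlap are unknown and their dimension is unrestricted. Lemmas 5 and 6 are the new steps that handle this setting. Appendix A.7 adapts the sampling idea of Karger et al. (1995).

**Lower-bound techniques.** Lemma 7 uses the negative-weight adversary argument of Høyer et al. (2007). The Fourier multipliers in Lemma 8 follow the approach of Belovs & Rosmanis (2014). Closures in expanders come from proof complexity (Alekhnovich et al., 2004), and the monotonicity argument is due to Topkis (1978). Proposition 1 is a many-state analogue of the lower bound for entrywise tomography of van Apeldoorn et al. (2023).

**Scope of the guarantees.** The results concern ideal oracle calls. They give no bound on gates or memory, and we report no experiments. The $n^{5/4}/\Delta$ bound uses superpositions over the sample index. Optimality is in the worst case for a given margin, so Q-Cert's edge-dependent bound can be smaller on particular inputs. Running both algorithms side by side, each with risk $\delta/2$, achieves the better of their costs up to a constant factor.
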